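# Nonparametric Identifiability of Causal Direction from Bivariate Continuous-Discrete Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the joint distribution of a continuous variable $X$ and a discrete variable $Y$ determines their causal direction. Maeda, Shimizu and Matsui proved identifiability under two restrictions. Under $X\to Y$, they assumed that the conditionals of $X$ are not translates of one another. Under $Y\to X$, they required conditionals that are not translates to be generalized normal mixtures. We replace the first restriction by a theorem and the second by a nonparametric tail condition, for any number of categories. First, for every input density and mechanism satisfying a local integrability condition, a location-shift family arises for at most countably many offsets of the mechanism. Second, it has probability zero under independent priors, provided the mechanism prior is atomless and the input prior gives no mass to any class of exponential-periodic tilts. For inputs with Lipschitz log-density, this last condition is also necessary. Third, under $Y\to X$, conditionals of arbitrary shapes with matched tails can be stochastically ordered for at most one ratio of scales. These results yield a decision rule with a strongly consistent sample version.

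## 1 Introduction

When a continuous measurement is associated with a categorical label, either may be the cause. A firm's debt may determine its credit rating, or the rating may determine how much it borrows. Without experiments, the two explanations can be separated only if they lead to different joint distributions.

Maeda, Shimizu and Matsui (2025), henceforth MSM, give an identifiability theorem for this problem. They model $X\to Y$ by noisy monotone thresholds. They model $Y\to X$ by conditionals that either form a location-shift family or are finite mixtures of generalized normal densities.

Their theorem leaves three issues open. The absence of location shifts under $X\to Y$ is assumed (their Assumption 2), with the principle of independent mechanisms as motivation. The argument under $Y\to X$ uses the explicit tails of one parametric family, and its extension is left as a conjectural remark. Finally, the proof uses monotonicity of every pairwise density ratio under $X\to Y$ (their Lemma 3), which can fail when $Y$ has three or more values (Appendix B.1).

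We settle all three.

- **Offsets.** For every regular input and mechanism, a location-shift family arises for at most countably many offsets of the mechanism. No smoothness, monotonicity or threshold form is needed (Section 5.1).
- **Independent mechanisms.** Independence of input and mechanism does not by itself exclude location shifts, even for atomless priors. We identify the obstruction and prove that location shifts have probability zero in its absence (Section 5.1).
- **Nonparametric conditionals.** Generalized normal mixtures can be replaced by arbitrary shapes with matched tails. The exceptional scales lie on finitely many hyperplanes (Section 5.2).
- **Any number of categories.** A threshold model always has one monotone pair of categories, and one pair suffices (Section 6).

Theorem 1 combines these results and contains the theorem of MSM. Section 7 gives a consistent procedure. Proofs are in Appendix A and counterexamples in Appendix B.

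## 2 Related Studies

**Functional causal models for mixed data.** Wei et al. (2018) and Zeng et al. (2022) study linear threshold models against location-shift alternatives. Yao et al. (2025) give identifiability conditions for more general mixed additive noise models. MSM, the closest work, add conditionals of different shapes. These results use a structural form for the mechanism from $X$ to $Y$, whereas our analysis of location shifts uses none.

**Parametric conditionals.** Janzing et al. (2009) treat a binary and a continuous variable through second-order exponential models. Mishra and Mitra (2026) separate an ordered logit model with at least three categories from a one-parameter exponential family, at every parameter value. Their model classes differ from ours, in which some exceptions are unavoidable.

**Independent mechanisms.** For two continuous variables, Hoyer et al. (2009) show that a reversible additive noise model must satisfy a differential equation. Janzing and Steudel (2010) interpret such constraints through algorithmic information. Dhir et al. (2024) express independence of mechanisms by product priors. We adopt that formulation and ask which product priors exclude a backward model.

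**Techniques.** Comparing the two tails is the idea of MSM's Lemma 2, which we apply to quantiles. Limits of the mechanism at infinity are used by Zeng et al. (2022). Factorizing the transform of a location mixture is standard (e.g., Bordes et al., 2006). Eliminating an unknown function by finite differences goes back to the Darmois–Skitovich theorem. We also use Borel's (1897) theorem on zero-free entire functions.

## 3 Preliminaries

Let $Y\in\{1,\dots,K\}$ with $K\ge2$. An *input* is a probability density $p$ on $\mathbb R$. A *mechanism* is a measurable map $\eta=(\eta_1,\dots,\eta_K)$ from $\mathbb R$ to the probability simplex, with $\eta_k(x)=P(Y=k\mid X=x)$. The joint density is $p\eta$. We write $\pi_k=\int p\eta_k$, and $F_k$ for the distribution function of $X$ given $Y=k$. Functions equal almost everywhere are identified.

Put $T_su(x)=u(x+s)$. We call $T_m\eta$ the mechanism $\eta$ with *offset* $m$.

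**Definition 1 (Reversibility).** The pair $(p,\eta)$ is *reversible* if all $\pi_k>0$ and there are a density $g$ and distinct numbers $\mu_1,\dots,\mu_K$ with
$$p(x)\eta_k(x)=\pi_k\,g(x-\mu_k),\qquad k=1,\dots,K. \tag{1}$$

**Definition 2 (Regularity).** A nonnegative function is *regular* if it vanishes outside a nonempty open interval, possibly unbounded, on which its logarithm is locally integrable. A mechanism is regular if each coordinate is.

For example, every density that is positive and continuous on an open interval, and zero elsewhere, is regular.

**Definition 3 (Light tails and saturation).** An input is *light-tailed* if $\int e^{tx}p(x)\,dx<\infty$ for all real $t$. A mechanism is *saturating* if some coordinate tends to $0$ at $+\infty$ and some coordinate tends to $0$ at $-\infty$.

**Definition 4 (Tilt class).** For an input $p_0$ and $h>0$, the *tilt class* $\mathcal C(p_0,h)$ consists of the inputs $wp_0$ such that $w>0$ and $T_hw=cw$ for some constant $c>0$. Thus $w$ is an exponential times an $h$-periodic function.

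**Definition 5 (Ordered pair).** Two distinct categories $k,l$ are *ordered* if $F_l\le F_k$ everywhere or $F_k\le F_l$ everywhere.

## 4 Model

As in MSM, there are three candidate models and no latent common cause. Every category has positive probability.

### 4.1 The model $X\to Y$

The input is arbitrary, $X$ and $Y$ are dependent, and the mechanism satisfies the following condition.

**Assumption 1 (One monotone pair).** There are $k\ne l$ such that $\eta_l(x)\eta_k(x')\le\eta_l(x')\eta_k(x)$ whenever $x<x'$.

The other coordinates are unrestricted. Ordered logit and probit models satisfy the assumption through their lowest and highest categories. So does the *threshold model* of MSM (Lemma 3):
$$Z_i=\mathbb I[f_i(X)+N_i\ge0],\qquad Y=q(Z_1,\dots,Z_d).$$
Here the $f_i$ are monotone, and we take $X,N_1,\dots,N_d$ to be mutually independent. Any two categories are *separated*: some $Z_i$ is almost surely $0$ on one and $1$ on the other. If the $f_i$ are linear and nonconstant, the mechanism is saturating.

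### 4.2 The model $Y\to X$

Here
$$X=\mu_Y+\sigma_Y\varepsilon_Y,$$
where $\sigma_k>0$ and the $\varepsilon_k$ have densities and are independent of $Y$.

**Case 1: Location shifts.** The variables $\sigma_k\varepsilon_k$ have a common law, and the $\mu_k$ are distinct. Equivalently, (1) holds.

**Case 2: Arbitrary shapes with matched tails.** Each $\varepsilon_k$ is unbounded above and below. Let $Q_k$ be its quantile function, and for small $u>0$ put
$$\rho_k(u)=Q_k(1-u)/|Q_k(u)|.$$
For each $k\ne l$, we require $\rho_k(u_n)/\rho_l(u_n)\to1$ along some sequence $u_n\to0$.

Case 2 includes location-scale models with any common noise law that is unbounded on both sides. It also includes conditionals that are finite mixtures of arbitrary symmetric densities with unbounded support, where every component may have its own center and shape. Indeed, such a variable differs from a symmetric unbounded variable by a bounded amount. Hence $\rho_k(u)\to1$ as $u\to0$ outside a countable set. Generalized normal mixtures are a special case.

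### 4.3 The model without a causal relationship

The variables $X$ and $Y$ are independent.

## 5 Genericity Analysis

### 5.1 Location-shift conditionals under $X\to Y$

Reversible pairs exist. The standard example is an equal mixture of $N(-1,1)$ and $N(1,1)$ with $\eta_2(x)=1/(1+e^{-2x})$. We show that such pairs are exceptional. Nothing in this subsection uses Assumption 1.

**Lemma 1 (Light-tailed inputs).**

*(a) If $p$ is light-tailed, the mechanisms reversible with $p$ give at most countably many joint densities $p\eta$.*

*(b) If $(p,\eta)$ is reversible and $\eta$ is saturating, then $p$ is light-tailed.*

For general inputs, varying a single scalar is enough to destroy reversibility.

**Proposition 1 (Countably many offsets).** *If $p$ and $\eta$ are regular, then $(p,T_m\eta)$ is reversible for at most countably many $m\in\mathbb R$.*

To treat general priors, we bound the set of inputs that are reversible with two different mechanisms.

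**Proposition 2 (Inputs shared by two mechanisms).** *Let $\eta$ and $\zeta$ be regular mechanisms. Let $\mathcal S$ be the set of regular inputs $p$ that are not light-tailed, are reversible with both $\eta$ and $\zeta$, and for which $p\zeta$ is not a permutation of the coordinates of $p\eta$. Then $\mathcal S$ is covered by countably many tilt classes.*

Now draw $p$ and $\eta$ independently from priors $\Pi$ and $\Lambda$, which are Borel probability measures for the $L^1$ and $L^1_{\rm loc}$ topologies. Consider two conditions.

- **(H1)** For $\Pi$-almost every $p$, the law of $p\eta$ under $\Lambda$ has no atoms.
- **(H2)** In each tilt class, the inputs that are not light-tailed form a $\Pi$-null set.

For positive inputs, (H1) just says that $\Lambda$ has no atoms. Condition (H2) holds, for example, when a regular shape is translated by an independent atomless amount (Appendix A.5).

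**Corollary 1 (Independent mechanisms).** *If $p$ and $\eta$ are almost surely regular and (H1) and (H2) hold, then $(p,\eta)$ is reversible with probability zero. If $\eta$ is almost surely saturating, or $p$ is almost surely light-tailed, then (H1) alone suffices, without regularity.*

The priors need not have densities or full support. Tilt classes, however, are a real obstruction.

**Proposition 3 (Necessity of (H2)).** *Let $\log p_0$ be Lipschitz on $\mathbb R$, and let $h>0$. There is a continuous one-parameter family of distinct regular mechanisms, each reversible with every input in $\mathcal C(p_0,h)$.*

*Consequently, let $\Pi$ be concentrated on inputs with Lipschitz logarithm. Then reversibility has probability zero for every atomless $\Lambda$ on regular mechanisms if and only if (H2) holds.*

Appendix B.2 gives a binary threshold model with independent atomless priors that is reversible with probability one. So Assumption 2 of MSM does not follow from independent specification alone.

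### 5.2 Ordered conditionals under $Y\to X$

**Lemma 2 (One exceptional scale ratio).** *In Case 2, for each $k<l$ there is $\lambda_{kl}\in[0,\infty]$, depending only on the laws of $\varepsilon_k$ and $\varepsilon_l$, such that $k$ and $l$ are not ordered whenever $\sigma_l/\sigma_k\ne\lambda_{kl}$.*

A monotone density ratio implies an ordered pair (Appendix A.8), so the lemma also excludes monotone ratios.

**Corollary 2.** *Let the conditionals be finite location-scale mixtures of any fixed symmetric densities with unbounded support, with free weights, locations and scales. The parameters for which some pair is ordered form a Lebesgue-null set.*

By Fubini's theorem, shape parameters may be free as well. This contains MSM's Lemma 2 and proves the extension suggested in their remark for all such kernels. Without a tail condition, the extension is false (Appendix B.3).

## 6 Identifiability

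### 6.1 Properties under $X\to Y$

**Lemma 3 (An ordered pair exists).** *The mechanism of a threshold model has a regular version satisfying Assumption 1. Under Assumption 1, some pair of categories is ordered.*

### 6.2 Properties under the other two models

In Case 1 the law is reversible. In Case 2 no pair is ordered, apart from the scales excluded in Lemma 2. Independence is equivalent to $F_1=\dots=F_K$.

### 6.3 Identifiability theorem

Define a rule $\delta$ on joint distributions by the first line that applies.

1. If $F_1=\dots=F_K$, answer "no causal relationship".
2. If the law is reversible, answer $Y\to X$.
3. If some pair is ordered, answer $X\to Y$.
4. Otherwise, answer $Y\to X$.

**Theorem 1 (Identifiability).** *Let $K\ge2$, and let $(X,Y)$ follow one of the models of Section 4.*

*(i) If there is no causal relationship, $\delta$ is correct.*

*(ii) Under $Y\to X$, $\delta$ is always correct in Case 1. In Case 2 it is correct for all category probabilities, locations and shapes, provided $(\sigma_1,\dots,\sigma_K)$ avoids at most $\binom K2$ hyperplanes determined by the shapes.*

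*(iii) Under $X\to Y$, $\delta$ is correct unless $(p,\eta)$ is reversible. This exception occurs*

- *for at most countably many offsets of any regular pair;*
- *with probability zero under any independent priors as in Corollary 1;*
- *never, if $\eta$ is saturating and $p$ is not light-tailed.*

*(iv) If $Y\to X$ is restricted to Case 1, Assumption 1 can be deleted. With line 4 changed to $X\to Y$, the same conclusions hold without it.*

No rule can avoid the exception in (iii), because a reversible law also arises from Case 1.

The theorem of MSM follows from Theorem 1, Lemma 3 and Corollary 2, since their Assumption 2 implies non-reversibility. For $K=2$ these two conditions coincide. For $K\ge3$ their assumption concerns every pair, while $\delta$ needs only that the $K$ conditionals do not jointly form a location-shift family.

## 7 Method

The rule depends only on distribution functions, so no density ratio has to be estimated. With $\|\cdot\|$ the supremum norm, put
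$$D_+=\max_{k\ne l}\|F_k-F_l\|,\qquad D_-=\min_{k\ne l}\|F_k-F_l\|,$$
$$D_{\rm sh}=\max_k\inf_s\|F_k-T_sF_1\|,\qquad D_{\rm ord}=\min_{k\ne l}\sup_x\,(F_l-F_k)(x).$$
Given $n$ independent observations, let hats denote the values computed from the empirical distribution functions. Let $n_*$ be the smallest category count, and put $\tau_n=2\sqrt{\log n/n_*}$.

**Step 1: Dependence.** If $\hat D_+\le\tau_n$, return "no causal relationship".

**Step 2: Location shifts.** If $\hat D_{\rm sh}\le\tau_n<\hat D_-$, return $Y\to X$.

**Step 3: Order.** Return $X\to Y$ if $\hat D_{\rm ord}\le\tau_n$, and $Y\to X$ otherwise.

**Proposition 4 (Consistency).** *Outside an event of probability at most $2K/n^2$, the output equals $\delta$ whenever $2\tau_n$ is smaller than each nonzero value among $D_+,D_-,D_{\rm sh},D_{\rm ord}$. In particular, almost surely the output equals $\delta$ for all large $n$.*

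## 8 Conclusion

The causal direction between a continuous and a discrete variable is generically identifiable without assuming away location shifts and without a parametric family for the conditionals. Against a location-shift alternative, the forward mechanism needs no structural form.

We assumed that there are no latent confounders. The results for mechanisms that are not saturating, combined with inputs that are not light-tailed, require regularity. Our guarantees are theoretical, and we have not evaluated the procedure empirically.

## Appendix A. Proofs

### A.1 Auxiliary results

In A.1–A.5, "distribution" means a real Schwartz distribution, and derivatives are taken in that sense. A distribution is *entire* if it is the restriction of an entire function.

We use three elementary facts freely. A distribution with uncountably many periods is constant. If the zeros of a smooth function accumulate at a point, all its derivatives vanish there. An uncountable subset of $\mathbb R^n$ has no isolated points after a suitable countable set is removed.

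We also use the following.

**(F1) Linear independence.** Distinct translates of a density are linearly independent, because its Fourier transform is nonzero near $0$. For a reversible pair, the $\eta_k$ are therefore linearly independent on $\{p>0\}$, and the gaps $\mu_l-\mu_k$ are uniquely determined.

**(F2) Supports.** Let $(p,\eta)$ be regular and reversible, and let $I$ be the interval on which $p>0$. By (1), $g$ is positive exactly on an interval $J$, and $I=\bigcup_k(J+\mu_k)$ up to a null set. There are three cases.

- $I$ is bounded. Then $p$ is light-tailed.
- $I=\mathbb R$. Then every $\eta_k$ is positive on $\mathbb R$.
- $I$ is a half-line. After reflection and relabeling, $I=(a,\infty)$ and $\mu_1<\dots<\mu_K$. Put $b=a+\mu_2-\mu_1$. Then $\eta_1>0$ on $(a,\infty)$, $\eta_1=1$ on $(a,b)$, and $\eta_2$ is positive exactly on $(b,\infty)$.

**(F3) The shift equation.** Put $L=\log p$, $A_k=\log\eta_k$ and $s=\mu_l-\mu_k$. Equation (1) gives
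$$T_s(L+A_l)=L+A_k+\text{const}. \tag{2}$$
This holds on $\mathbb R$ when $I=\mathbb R$. In the half-line case it holds on $(a,\infty)$ for $(k,l)=(1,2)$.

**(F4) Borel's theorem** (Borel, 1897; Lang, 1987, Ch. VII, §1). Let $h_1,\dots,h_n$ be entire functions without zeros whose sum is identically $0$. Group the terms whose ratios are constant. Then each group sums to $0$.

**Lemma A (Four-term equation).** *Let $S\subset\mathbb R^2$ be uncountable, with both coordinate projections injective on $S$. Suppose that distributions $u_0,\dots,u_3$ on $\mathbb R$ satisfy*
$$\Phi(s,t):=u_0+T_su_1+T_tu_2+T_{s+t}u_3=0\qquad\text{for all }(s,t)\in S.$$
*Then at least one of the following holds:*

*(I) all $u_i$ are entire;*

*(II) $u_0'$ and $u_3'$ are equal constants;*

*(III) $u_1'$ and $u_2'$ are equal constants.*

*Proof.* **Step 1: Degenerate points.** Suppose that $\partial_s\Phi=T_s(u_1'+T_tu_3')$ vanishes at uncountably many points of $S$. Then $u_3'$ has uncountably many periods, so $u_3'$ and $u_1'$ are constant. Differentiating the equation twice in $x$ gives $u_0''+T_tu_2''=0$ on $S$, so $u_2''$ and $u_0''$ are constant. Thus (I) holds. The same argument applies to $\partial_t\Phi$.

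After removing countably many points, we may therefore assume that both partial derivatives are nonzero on $S$ and that $S$ has no isolated points.

**Step 2: A smooth curve.** Choose a point of $S$ and a test function $\psi$ with $\langle\partial_t\Phi,\psi\rangle\ne0$ there. Apply the implicit function theorem to the smooth function $\langle\Phi,\psi\rangle$. In an open rectangle around the point, $S$ lies on a smooth graph $t=\phi(s)$.

Let $S_1$ be the set of first coordinates of these points of $S$. It has no isolated points. Pairing with an arbitrary test function shows that every derivative of $s\mapsto\Phi(s,\phi(s))$ vanishes on $S_1$.

**Step 3: Expansion to third order.** Fix $s\in S_1$ and write
$$\phi(s+\epsilon)=t+\alpha\epsilon+\beta\epsilon^2+\gamma\epsilon^3+O(\epsilon^4).$$
Put $v_1=T_su_1$, $v_2=T_tu_2$, $v_3=T_{s+t}u_3$, and
$$U=(v_1+v_3)',\qquad V=(v_2+v_3)',\qquad W=v_3''.$$
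The coefficients of $\epsilon$, $\epsilon^2$ and $\epsilon^3$ give
$$U+\alpha V=0,\qquad \beta V+\tfrac12U'+\tfrac12\alpha^2V'+\alpha W=0,$$
$$\gamma V+\alpha\beta V'+\beta W+\tfrac16U''+\tfrac16\alpha^3V''+\tfrac12(\alpha+\alpha^2)W'=0.$$
Since $U=\partial_s\Phi\ne0$, we have $\alpha\ne0$. The first two equations yield
$$U=-\alpha V,\qquad W=-\frac\beta\alpha V+\frac{1-\alpha}2V'. \tag{3}$$
Substitution into the third gives
$$\frac{\alpha(1-\alpha^2)}{12}V''+\Big(\gamma-\frac{\beta^2}\alpha\Big)V=0.$$
If $\alpha^2\ne1$ at some point of $S_1$, then $V$ solves a nontrivial linear differential equation with constant coefficients and is entire. By (3), so are $U$ and $W$. Hence $v_3,v_1,v_2$ and $u_0=-v_1-v_2-v_3$ are entire, which is (I).

**Step 4: Slopes $\pm1$.** Otherwise $(\phi')^2=1$ on $S_1$. Its derivative then vanishes on $S_1$, so $\beta=0$.

If $\alpha=1$, (3) gives $v_3''=0$ and $v_1'+v_2'+2v_3'=0$. Hence $u_0'=v_3'$ is constant, which is (II). If $\alpha=-1$, (3) gives $v_1'=v_2'$ and $v_2''=0$, which is (III). ∎

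**Lemma B (Three-term equation).** *Let $J$ be an open interval, and let $v_0,v_1,v_2$ be distributions on $J$, $J+r_0$ and $J+2r_0$, respectively. Let $r_n\to r_0$ with $r_n\ne r_0$. Suppose that, on each relatively compact open subinterval of $J$,*
$$v_0+T_{r_n}v_1+T_{2r_n}v_2=0\quad\text{for all large }n.$$
*Then $v_0''=0$ on $J$.*

*Proof.* Paired with a test function, the left side is smooth in $r$ near $r_0$, and its zeros accumulate at $r_0$. With $w_j=T_{jr_0}v_j$, the derivatives of orders $0,1,2$ give
$$v_0+w_1+w_2=0,\qquad w_1'+2w_2'=0,\qquad w_1''+4w_2''=0.$$
The last two equations force $w_1''=w_2''=0$, and the first gives the claim. ∎

### A.2 Proof of Lemma 1

**(a)** Normalize $\mu_1=0$ in (1). Put $\theta=(\pi,\mu)$ and $E_\theta(z)=\sum_k\pi_ke^{\mu_kz}$. Since $g\le p/\pi_1$, the moment generating functions $M_p$ and $M_g$ are entire, and
$$M_p=M_gE_\theta.$$
So $p$ and $\theta$ determine $g$, and hence $p\eta$. It suffices to show that every $\theta$ that occurs is isolated among those that occur.

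Suppose instead that $\theta_n\to\theta$ with $\theta_n\ne\theta$, where all these parameters occur. Along a subsequence, $(\theta_n-\theta)/|\theta_n-\theta|$ converges to a unit vector $(a,b)$ with $\sum_ka_k=0$ and $b_1=0$. Then, locally uniformly,
$$\frac{E_{\theta_n}(z)-E_\theta(z)}{|\theta_n-\theta|}\longrightarrow D(z)=\sum_k(a_k+\pi_kb_kz)e^{\mu_kz}.$$

Let $z_0$ be a zero of $E_\theta$ of order $j$. Take a closed disc around $z_0$ containing no other zero of $M_p$. By Hurwitz's theorem, $E_{\theta_n}$ has $j$ zeros in this disc for large $n$. They are zeros of $M_p$, so all equal $z_0$. Hence $D$ vanishes at $z_0$ to order at least $j$. The quotient $H=D/E_\theta$ is therefore entire. It has finite order by Hadamard's factorization theorem.

For large $R$, one exponential dominates $E_\theta$ on each of the half-planes $\pm\operatorname{Re}z\ge R$. There $|H(z)|\le C(1+|z|)$. The Phragmén–Lindelöf principle, applied to $H(z)/(z+R+1)$, extends such a bound to the strip between them. Thus $H(z)=\alpha+\beta z$.

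Comparing coefficients in $D=HE_\theta$ gives $a_k=\alpha\pi_k$ and $b_k=\beta$. The two normalizations force $\alpha=\beta=0$, although $(a,b)$ is a unit vector. This is a contradiction.

**(b)** Let $\eta_k\to0$ at $+\infty$. Put $\bar G(y)=\int_y^\infty g$ and $\Delta=\mu_{\max}-\mu_{\min}$. For each $\epsilon>0$ and all large $x$,
$$\pi_k\bar G(x-\mu_k)=\int_x^\infty p\eta_k\le\epsilon\int_x^\infty p\le\epsilon\,\bar G(x-\mu_{\max}).$$
So $\bar G(y+\Delta)\le(\epsilon/\pi_k)\bar G(y)$ for all large $y$. Since $\epsilon$ is arbitrary, $\bar G$ decays faster than every exponential. The left tail is treated in the same way. Hence $g$ is light-tailed, and so is $p$. ∎

### A.3 Proof of Proposition 1

Suppose that the set $M$ of reversible offsets is uncountable. Let $I$ be the interval on which $p>0$.

**Step 1: $p$ is not light-tailed.** Otherwise, by Lemma 1(a), the restriction of $T_m\eta$ to $I$ is the same for uncountably many $m\in M$. One of these, $m_0$, is a limit of the others. Taking difference quotients shows that $T_{m_0}\eta$ is constant on $I$, contrary to (F1).

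**Step 2: $I$ is not a half-line.** Otherwise, after reflecting, relabeling and passing to an uncountable subset of $M$, we have $I=(a,\infty)$ and $\mu_1(m)<\dots<\mu_K(m)$. By (F2), $\eta_2$ is positive exactly on some $(b,\infty)$, and $\mu_2(m)-\mu_1(m)=b-a-m$.

Differentiate (2) for the pair $(p,T_m\eta)$ and put $y=x+m$. For $y>a+m$,
$$A_1'(y)+\big[L'(y-m)-A_2'(y-m+b-a)\big]-L'(y-2m+b-a)=0.$$
Apply Lemma B with $r=-m$ at a non-isolated point $m_0\in M$. It gives $A_1'''=0$ on $(a+m_0,\infty)$. The polynomial $A_1$ vanishes on the nonempty interval $(a+m_0,b)$, so it vanishes throughout. This contradicts $\eta_2>0$ on $(b,\infty)$.

**Step 3: The gaps vary.** Now $I=\mathbb R$, and $L$ and all $A_k$ are locally integrable on $\mathbb R$. We may again assume that the $\mu_k(m)$ increase with $k$. Fix $k<l$ and put $s=s(m)=\mu_l(m)-\mu_k(m)>0$. By (2),
$$L'-T_sL'+T_mA_k'-T_{s+m}A_l'=0. \tag{4}$$

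Suppose that $s(m)$ takes one value $s$ uncountably often. Then (4) shows that $(T_sL-L)'$ has uncountably many periods. Hence
$$p(x+s)=e^{\beta x+\gamma}p(x) \tag{5}$$
for some constants $\beta,\gamma$. Put $P_n=\int_{ns}^{(n+1)s}p$ for $n\in\mathbb Z$. If $\beta=0$, then $P_n=e^{\gamma n}P_0$, which is not summable. Otherwise $\log P_n=\beta sn^2/2+O(|n|)$. Summability forces $\beta<0$, and then $p$ is light-tailed, contrary to Step 1.

So $m\mapsto s(m)$ has countable fibers, and it is injective on an uncountable subset of $M$.

**Step 4: Contradiction.** Apply Lemma A to (4), with $t=m$ and $(u_0,u_1,u_2,u_3)=(L',-L',A_k',-A_l')$. In cases (II) and (III), $L''$ is constant. Then $p$ is Gaussian, contrary to Step 1. So $A_k$ and $A_l$ are entire.

The pair $k<l$ was arbitrary, so $\sum_ke^{A_k}-1=0$ is an identity between entire functions. By (F1), no two $e^{A_k}$ are proportional. Since $K\ge2$, some $e^{A_k}$ is alone in its group in (F4) and must vanish. This is impossible. ∎

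### A.4 Proof of Proposition 2

Suppose that $\mathcal S$ has no countable cover by tilt classes. Split $\mathcal S$ into finitely many parts according to the type of support and the orderings of the shifts, and keep a part with no such cover. Reflect if necessary, and relabel $\eta$ and $\zeta$ separately.

We may then assume that the shifts $\mu_k$ for $\eta$ and $\nu_k$ for $\zeta$ increase with $k$. By (F2), either all inputs are positive on $\mathbb R$, or each is positive exactly on some $(a,\infty)$.

**Step 1: Eliminating the input.** Put $B_k=\log\zeta_k$. For $k<l$, let $s=\mu_l-\mu_k>0$ and $t=\nu_l-\nu_k>0$. Both gaps depend on $p$. By (2),
$$(T_s-1)L=A_k-T_sA_l+\text{const},\qquad (T_t-1)L=B_k-T_tB_l+\text{const}. \tag{6}$$
Apply $T_t-1$ to the first identity and $T_s-1$ to the second, and subtract. This gives
$$u_0+T_su_1+T_tu_2+T_{s+t}u_3=0, \tag{7}$$
where
$$u_0=B_k-A_k,\quad u_1=A_l-B_k,\quad u_2=A_k-B_l,\quad u_3=B_l-A_l$$
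do not depend on $p$. In the half-line case, (6) and (7) hold on $(a,\infty)$ for $(k,l)=(1,2)$.

**Step 2: Half-lines.** By (F2), $\eta_2$ and $\zeta_2$ are positive exactly on fixed intervals $(b,\infty)$ and $(\tilde b,\infty)$. The gaps are $s=b-a$ and $t=\tilde b-a$.

By (6), the ratio $w$ of two inputs with the same endpoint $a$ satisfies $T_sw=cw$ on $(a,\infty)$. It extends to $\mathbb R$ by the same rule, so all inputs with endpoint $a$ lie in one tilt class. Hence uncountably many endpoints occur. Choose an input $p$ whose endpoint $a_0$ is a limit of other endpoints.

Apply Lemma B to (7), with $r=-a$, $v_0=u_0$, $v_1=T_bu_1+T_{\tilde b}u_2$ and $v_2=T_{b+\tilde b}u_3$. It shows that $B_1-A_1$ is affine on $(a_0,\infty)$. This function vanishes on $(a_0,\min(b,\tilde b))$, so $p\eta_1=p\zeta_1$.

With $\mu_1=\nu_1=0$, both representations (1) therefore have the same $g$. Both sum to $p$, so by (F1) they have the same shifts and weights. Thus $p\eta=p\zeta$, a contradiction.

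**Step 3: Selecting inputs on the full line.** Now let all inputs be positive on $\mathbb R$. By (6), the inputs that share a given value of one of the finitely many gaps $\mu_l-\mu_k$ and $\nu_l-\nu_k$ lie in one tilt class.

Choose a maximal subset of $\mathcal S$ on which each gap is injective. Every input in $\mathcal S$ shares a gap with a member of this subset. The subset is therefore uncountable, since otherwise $\mathcal S$ would have a countable cover. So Lemma A applies to (7) for every $k<l$.

**Step 4: Case (III) does not occur.** In that case $A_l-B_k$ and $A_k-B_l$ are affine with the same slope. The second identity in (6) becomes
$$T_t(L+A_k)=L+A_l+\text{const}.$$
Together with (2), this gives $T_{s+t}(p\eta_k)=c\,p\eta_k$ with $s+t>0$, contrary to (F1).

**Step 5: Combining the pairs.** Write $k\sim l$ if $k=l$, or if $B_k-A_k$ and $B_l-A_l$ are affine with the same slope. This is an equivalence relation. By Step 4, inequivalent pairs satisfy (I).

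Suppose that there is one equivalence class. Then $\zeta_k=c_ke^{\beta x}\eta_k$ for all $k$, and summing gives $\sum_kc_k\eta_k=e^{-\beta x}$. The left side is bounded, so $\beta=0$. Then $\sum_k(c_k-1)\eta_k=0$, and (F1) gives $\zeta=\eta$, a contradiction.

Suppose that there are several classes. The graph joining inequivalent indices is connected. Along each edge, (I) says that $A_k,A_l,B_k,B_l$ differ by entire functions. Hence all $A_k-A_1$ and $B_k-A_1$ are entire, and
$$\sum_ke^{A_k-A_1}-\sum_ke^{B_k-A_1}=0\quad\text{on }\mathbb C.$$
By (F1), no two terms of the same sum are proportional. By (F4), each term of the first sum equals exactly one term of the second. So $\zeta$ is a permutation of $\eta$, again a contradiction. ∎

### A.5 Proof of Corollary 1

The reversible pairs form an $F_\sigma$ set, as one sees by restricting $(\pi,\mu)$ to compact sets. The set $\mathcal H$ of inputs that are not light-tailed is Borel. Put
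$$f(p)=\Lambda\{\eta:(p,\eta)\text{ is reversible}\}.$$
By Lemma 1(a) and (H1), $f=0$ almost everywhere outside $\mathcal H$. If $\eta$ is almost surely saturating, then $f=0$ on $\mathcal H$ by Lemma 1(b). This proves the second assertion.

For the first, let $\zeta$ be a further independent draw from $\Lambda$. Then
$$\int_{\mathcal H}f^2\,d\Pi=P\big(p\in\mathcal H,\ (p,\eta)\text{ and }(p,\zeta)\text{ are reversible}\big).$$
By (H1), $p\zeta$ is a permutation of $p\eta$ with probability zero. For fixed regular $\eta$ and $\zeta$, the remaining inputs in this event form a $\Pi$-null set, by Proposition 2 and (H2). By Fubini's theorem the integral is zero. ∎

**Remark (Random translations satisfy (H2)).** Let $p$ be regular, and suppose that uncountably many translates of $p$ lie in one class $\mathcal C(p_0,h)$. They have the same support, which must be $\mathbb R$. Then $(T_hL-L)'$ has uncountably many periods, so (5) holds with $s=h$, and $p$ is light-tailed. Thus a tilt class contains at most countably many translates of any regular input in $\mathcal H$.

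### A.6 Proof of Proposition 3

Choose $C$ with $T_{-h}p_0\le Cp_0$. For $0<r<1/C$, let $R$ be the operator $rT_{-h}$, and define
$$g_r=\sum_{n\ge0}R^{nK}(1-R)p_0,\qquad \eta^{(r)}_k=\frac{R^{k-1}g_r}{p_0}. \tag{8}$$
We have $R^np_0\le(rC)^np_0$ and $(1-R)p_0\ge(1-rC)p_0$. So $g_r$ is positive and jointly continuous in $(r,x)$. Telescoping gives $\sum_{k=1}^KR^{k-1}g_r=p_0$, so $\eta^{(r)}$ is a regular mechanism. These mechanisms are distinct, because $\int p_0\eta_2^{(r)}=r\int p_0\eta_1^{(r)}$.

If $p=wp_0$ with $T_hw=cw$, then
$$p(x)\eta_k^{(r)}(x)=(rc)^{k-1}(wg_r)\big(x-(k-1)h\big).$$
This is (1), with $g$ proportional to $wg_r$.

Finally, inputs with Lipschitz logarithm are positive, regular and not light-tailed. If (H2) holds, apply Corollary 1. If it fails, some tilt class has positive mass, and any member with Lipschitz logarithm can serve as its $p_0$. Drawing $r$ uniformly gives an atomless $\Lambda$ under which reversibility has positive probability. ∎

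### A.7 Proofs of Lemma 2 and Corollary 2

Take the sequence $u_n$ from Case 2. Along a subsequence, $Q_k(u_n)/Q_l(u_n)$ converges to some $\lambda_{kl}\in[0,\infty]$. By the tail condition, $Q_k(1-u_n)/Q_l(1-u_n)$ has the same limit.

For $u$ near $0$ or $1$, the difference of the two conditional quantile functions is
$$\mu_l-\mu_k+Q_l(u)\Big(\sigma_l-\sigma_k\frac{Q_k(u)}{Q_l(u)}\Big).$$
If $\sigma_l/\sigma_k\ne\lambda_{kl}$, the bracket has the same nonzero limit, possibly $-\infty$, along $u_n$ and $1-u_n$. Since $Q_l(u_n)\to-\infty$ and $Q_l(1-u_n)\to+\infty$, the difference takes both signs. So $k$ and $l$ are not ordered. This proves Lemma 2.

For the corollary, let $\mathcal B$ be the closed set of parameters with an ordered pair. For $\sigma\in(0,\infty)^K$, let $\sigma\cdot\theta$ be obtained from $\theta$ by multiplying all locations and scales of category $k$ by $\sigma_k$. By Lemma 2, $\{\sigma:\sigma\cdot\theta\in\mathcal B\}$ is null for every $\theta$. By Fubini's theorem, $\{\theta:\sigma\cdot\theta\in\mathcal B\}$ is null for some $\sigma$. This set is an invertible linear image of $\mathcal B$, so $\mathcal B$ is null. ∎

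### A.8 Proof of Lemma 3

Discard the indicators that are almost surely constant. Replacing $Z_i$ by $1-Z_i$ where needed, assume that each $a_i(x)=P(Z_i=1\mid X=x)$ is nondecreasing.

Let $C_k$ be the subcube obtained by fixing every coordinate of $Z$ that is almost surely constant on $\{Y=k\}$. Let $I_k^1$ and $I_k^0$ be the sets of coordinates fixed at $1$ and at $0$. By separation the $C_k$ are disjoint, so $\{Y=k\}=\{Z\in C_k\}$ almost surely. On a set of full $P_X$-measure, therefore,
$$\eta_k=\prod_{i\in I_k^1}a_i\prod_{i\in I_k^0}(1-a_i).$$
Extend the vector $(a_i)$ from this set to $\mathbb R$ by one-sided limits. The $a_i$ remain monotone, and the products still sum to $1$. Each $\eta_k$ is a nondecreasing function times a nonincreasing function. It is thus positive on an interval and bounded away from $0$ on compact subsets of the interior, so it is regular.

The sets $\{a_i>0\}$ are nested and have positive $P_X$-measure. Hence $Z=(1,\dots,1)$ has positive probability and lies in some $C_l$. Then $I_l^0$ is empty, and $\eta_l$ is nondecreasing. Likewise, some $k$ has $I_k^1$ empty and $\eta_k$ nonincreasing. We have $k\ne l$, since otherwise $C_k$ would be the whole cube. This gives Assumption 1.

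For the second claim, multiply the inequality in Assumption 1 by $p(x)p(x')$ and integrate over $x\le y<x'$. The result is
$$F_l(y)(1-F_k(y))\le(1-F_l(y))F_k(y),$$
that is, $F_l(y)\le F_k(y)$. ∎

### A.9 Proof of Theorem 1

Line 1 applies exactly when $X$ and $Y$ are independent, which gives (i).

In Case 1, the conditionals are distinct and line 2 applies. In Case 2, exclude the hyperplanes $\sigma_l=\lambda_{kl}\sigma_k$ with $0<\lambda_{kl}<\infty$. By Lemma 2 no pair is then ordered, so neither line 1 nor line 3 applies. This gives (ii).

Under $X\to Y$, line 1 does not apply. If the pair is not reversible, line 3 applies by Lemma 3. The three statements about reversibility are Proposition 1, Corollary 1 and Lemma 1(b). This gives (iii).

None of those three results uses Assumption 1, and the modified rule answers $X\to Y$ for every dependent law that is not reversible. This gives (iv). ∎

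### A.10 Proof of Proposition 4

Line 1 of $\delta$ is the condition $D_+=0$, and line 3 is $D_{\rm ord}=0$. Line 2 is $D_{\rm sh}=0<D_-$. Here the infimum over $s$ is attained, because the distance is continuous in $s$ and tends to $1$ as $|s|\to\infty$.

Condition on the labels. For a category with $n_k$ observations, Massart (1990) gives
$$P(\|\hat F_k-F_k\|>\epsilon)\le2e^{-2n_k\epsilon^2}.$$
So $\max_k\|\hat F_k-F_k\|\le\tau_n/2$ outside an event of probability at most $2K/n^2$. Each of the four estimates is then within $\tau_n$ of its population value. A zero value gives an estimate at most $\tau_n$, and a value above $2\tau_n$ gives an estimate above $\tau_n$.

Finally, $\tau_n\to0$ almost surely, and the Borel–Cantelli lemma gives the last assertion. ∎

## Appendix B. Illustrative Examples

### B.1 A threshold model with a non-monotone density ratio

Take independent standard logistic noises, $f_1(x)=x$ and $f_2(x)=2x$. Let $Y=1$ if $Z_1=0$, let $Y=2$ if $Z=(1,0)$, and let $Y=3$ if $Z=(1,1)$. All pairs of categories are separated, but
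$$\frac{\eta_2(x)}{\eta_1(x)}=\frac1{2\cosh x}.$$
So Lemma 3 of MSM, which is correct for binary $Y$, does not extend to every pair when $K=3$.

### B.2 Independent mechanisms that are always reversible

In (8), take $K=2$, $h=1$, $p_0\propto1/\cosh x$ and $0<r<0.01$. Then
$$\eta_2^{(r)}(x)=\sum_{n\ge1}(-1)^{n-1}r^n\frac{\cosh x}{\cosh(x-n)},\qquad \frac{d}{dx}\frac{\cosh x}{\cosh(x-n)}=\frac{\sinh n}{\cosh^2(x-n)}.$$
We have $\sinh n\le(2e)^{n-1}\sinh1$ and $\cosh(x-1)\le e^{n-1}\cosh(x-n)$. In absolute value, the $n$th term of the differentiated series is therefore at most $(2e^3r)^{n-1}$ times the first. Since $2e^3r<1/2$, the function $\eta_2^{(r)}$ is strictly increasing. It is the threshold mechanism with logistic noise and $f=\operatorname{logit}\eta_2^{(r)}$.

Draw $r$ uniformly from $(0,0.01)$ and, independently, $\vartheta$ uniformly from $(-1,1)$. The input $p\propto e^{\vartheta x}/\cosh x$ lies in $\mathcal C(p_0,1)$. Both priors are atomless, yet every draw is reversible.

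### B.3 Unmatched tails

Let $\varepsilon_1$ be standard Laplace. Let $\varepsilon_2$ have density proportional to $e^x$ for $x<0$ and to $e^{-x/2}$ for $x>0$. If $\mu_1<\mu_2$, the log density ratio of category 2 to category 1 is continuous and piecewise linear, with slopes
$$\frac1{\sigma_2}-\frac1{\sigma_1},\qquad\frac1{\sigma_2}+\frac1{\sigma_1},\qquad\frac1{\sigma_1}-\frac1{2\sigma_2}.$$
All three are positive when $\sigma_1/2<\sigma_2<\sigma_1$. On this open set of parameters, the law is also generated by a threshold model from $X$ to $Y$. So the tail condition in Case 2 cannot be dropped.
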